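\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{array}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\fr}[2]{\langle #1,#2\rangle}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Sm}{\mathsf{S}}
\newcommand{\Dm}{\mathsf{D}}

\begin{document}

\title{One Listener Can Hear the Sensing Graph of a Poisson CSMA Network with Positive Turnaround Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A silent node in a carrier sensing network observes one bit: whether any of the nodes around it is transmitting. We ask whether this busy/idle trace determines the number of those nodes, their attempt rates, and which pairs of them are hidden from each other. We consider unslotted CSMA with Poisson attempts, symmetric sensing, a fixed packet length, known timing constants and no acknowledgements, and a listener that hears every node. We prove that if the radio takes a positive time to turn around both before and after a transmission, then the law of the trace determines the sensing graph and all the rates, up to relabelling. This holds for every finite graph and all positive rates. Provided that the first turnaround is shorter than a packet, the condition is also necessary: if either time is zero, there are non-isomorphic networks with the same law. Identification can be slow: at a fixed total attempt rate, some networks of $n$ nodes require a listening time of $\exp(\Omega(n\log n))$.
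\end{abstract}

\section{Introduction}\label{sec:intro}
Performance models of multi-hop CSMA/CA networks take the carrier sensing graph as an input. In a deployed sensor network this graph is hard to obtain, because a radio senses many transmissions that it cannot decode, and so cannot tell who sent them. What every radio can record is when the channel is busy.

Hidden nodes leave a mark on this record. Srivastava et al.~\cite{srivastava}, in their analysis of beaconless IEEE~802.15.4, study the \emph{dilated activity period}: when two neighbours of a node cannot hear each other, their packets may overlap, and the node perceives one long transmission. They compute the mean of this period from the neighbours' attempt rates and the sensing graph among them, using the model of Boorstyn et al.~\cite{boorstyn}. We ask the converse question. \emph{Do the activity periods heard at one node, and the gaps between them, determine that graph and those rates?}

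In the model of \cite{boorstyn}, where a node transmits as soon as it finds the channel idle, they do not. If there are no hidden nodes, the record depends only on the total attempt rate. For a second example, take ten nodes of rate $\tau$ whose hidden pairs form either one 10-cycle or two 5-cycles. In both networks, transmissions start at rate $10\tau$, $2\tau$ or $0$ according as $0$, $1$ or $2$ nodes are transmitting, so the records have the same law.

A real radio, however, needs a short time to switch from listening to transmitting, and another before it can sense the channel again. We show that these two delays change the answer. Table~\ref{tbl:related} compares our setting with earlier work.

\begin{table*}[t]
\centering
\caption{What is observed, and what is obtained, in related work.}
\label{tbl:related}
\begin{tabular}{|p{38mm}|p{62mm}|p{64mm}|}
\hline
\textbf{Authors} & \textbf{Available Information} & \textbf{Outcome}\\ \hline
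Srivastava et al.~\cite{srivastava} & the sensing graph and the attempt rates & the mean dilated activity period (the forward problem)\\ \hline
Yang et al.~\cite{yang} & the transmission status of \textbf{each named node}, in synchronised sessions & the sensing graph, from order $d^2\log n$ sessions at maximum degree $d$\\ \hline
Sheshadri et al.~\cite{blu}; Consul et al.~\cite{consul} & channel usage seen by \textbf{several observers} & which sources affect which observers\\ \hline
Zarikoff--Leith~\cite{zarikoff} & packet losses on one link & timing statistics of the aggregate interference\\ \hline
Benjamini et al.~\cite{bat} & return times of a random walk to one vertex & the graph is \textbf{not} determined in general\\ \hline
Lalovic--Kiss~\cite{lalovic} & the unlabelled infection times of an epidemic & the graph is \textbf{not} determined in general\\ \hline
This paper & the unlabelled busy/idle trace at one listener & the graph and the rates are always determined if both turnaround times are positive\\ \hline
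\end{tabular}
\end{table*}

\subsection*{Contributions and Relation to Earlier Work}
All our results concern the Poisson attempt model of Section~\ref{sec:model}. Let $T$ be the packet length, and let $\delta_1$ and $\delta_2$ be the delays before and after a transmission.
\begin{enumerate}
\item If $\delta_1,\delta_2>0$, the law of the trace determines the network up to isomorphism (Theorem~\ref{thm:main}). The number of nodes need not be known, and the rates may coincide.
\item If $\delta_1<T$ and either delay is zero, this is false (Theorem~\ref{thm:neg}).
\item If $0<\delta_1\le T$, then for any $\delta_2\ge0$ a network is determined when its rates have distinct subset sums and no two nodes are hidden from the same set (Theorem~\ref{thm:generic}).
\item At a fixed total rate, the worst case listening time is $\exp(\Omega(n\log n))$ (Theorem~\ref{thm:time}).
\end{enumerate}

The closest result for CSMA that we know is that of Yang et al.~\cite{yang}. It needs the identity of every transmitter, and in return needs far less data. The closest results with anonymous observations are \cite{bat} and \cite{lalovic}, which concern other dynamics and give counterexamples. We know of no earlier theorem that recovers a sensing graph from a single anonymous trace.

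The proof of Theorem~\ref{thm:main} starts from a simple fact. Two packets of one node must be at least $\delta_1+T+\delta_2$ apart, while packets of different nodes interact only over a strictly shorter range. A \emph{train} of back-to-back packets from one node therefore produces a singularity in the law that nothing else can imitate. By extracting many such singularities at once, we place the $n$ nodes on $n$ parallel trains, which serve as temporary labels. We then permute the labels and test them in pairs.

The idea of reading a graph from singularities is familiar from inverse spectral theory, where Gutkin and Smilansky~\cite{gutkin} used it for metric graphs with rationally independent edge lengths. Our extraction step is a wall-crossing computation of the kind known for volumes of polytopes \cite{boysal}, and we prove it directly. The negative results use the graphs of Cai, F\"urer and Immerman~\cite{cfi} and Hella's bijective pebble game \cite{hella}.

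Section~\ref{sec:timing} recalls the timing of a transmission, and Section~\ref{sec:model} gives the model and the main theorem. Section~\ref{sec:observable} derives the quantities that the listener can compute, and Section~\ref{sec:reconstruct} recovers the network from them. Section~\ref{sec:limits} discusses the limits of identifiability, and Section~\ref{sec:conclusion} concludes.

\section{Timing of a Transmission under Unslotted CSMA/CA}\label{sec:timing}
In beaconless IEEE~802.15.4 \cite{standard}, each backoff ends with a clear channel assessment (CCA). After a successful CCA, the radio spends $12$ symbol times turning from reception to transmission. It neither senses nor radiates during this time, so a neighbour's CCA can also succeed. This is the \emph{simultaneous channel sensing} of \cite{srivastava}. We write $\delta_1$ for this turnaround time.

After the packet, the radio must turn back to reception, and the standard also prescribes an interframe spacing. We write $\delta_2$ for the time from the end of a packet until its sender may next attempt, and call it the second turnaround time. The analysis in \cite{srivastava} neglects the interframe spacing. It keeps $\delta_1$ when it counts collisions, and omits it when it computes the dilated period.

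\section{Description of the Model}\label{sec:model}
\subsection{Modeling Assumptions}
Fix $T>0$ and $\delta_1,\delta_2\ge0$, and put $P=\delta_1+T+\delta_2$. These constants are known, and are the same for all networks that we compare.

\smallskip\noindent\textbf{(M1)} A \emph{network} is a finite simple graph $G$ on a set $V$ of $n\ge1$ nodes, with rates $\tau_v>0$. We write $u\sim v$ if $u$ and $v$ are adjacent, i.e., sense each other. Distinct non-adjacent nodes are \emph{hidden} from each other. Let $\zeta=\sum_v\tau_v$.

\smallskip\noindent\textbf{(M2)} The nodes have independent Poisson clocks of rates $\tau_v$. A tick of $v$ \emph{succeeds} unless $v$ is occupied or a neighbour of $v$ is on air.

\smallskip\noindent\textbf{(M3)} A successful tick of $v$ at time $t$ creates the \emph{packet} $(v,t)$. The node is then \emph{occupied} during $[t,t+P)$ and \emph{on air} during $[t+\delta_1,t+\delta_1+T)$. There are no acknowledgements.

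\smallskip\noindent\textbf{(M4)} A listener, which is not in $V$ and never transmits, observes the \emph{trace} $\mathcal B$, the union of all on-air intervals. At time $0$ the network is \emph{at rest}, i.e., no node is occupied.

\smallskip
In the notation of \cite{srivastava}, the listener is node $i$, the set $V$ is $\Omega_i$, and $\tau_v$ is the perceived attempt rate $\overline\tau^{(i)}_v$. The Poisson description is an approximation there. Here it is the definition of the model.

\subsection{The Identifiability Theorem}
Two networks are \emph{isomorphic} if a bijection between their nodes preserves adjacency and rates. We call a quantity \emph{observable} if it takes the same value for any two networks with the same law of $\mathcal B$. For example, $\zeta$ is observable, because $\min\mathcal B-\delta_1$ is exponential with rate $\zeta$.

\begin{theorem}\label{thm:main}
Let $\delta_1>0$ and $\delta_2>0$. Two networks whose traces have the same law are isomorphic.
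\end{theorem}

The proof occupies Sections~\ref{sec:observable} and \ref{sec:reconstruct}, where we assume $\delta_1,\delta_2>0$ throughout.

\emph{Remark:} One infinite trace almost surely determines the law, and hence the network. Indeed, the network is at rest at time $t$ exactly when $\mathcal B$ misses $[t-\delta_2,t+\delta_1]$. Cut the trace at those multiples of $P$ at which this happens. The pieces are independent and identically distributed. They are finite, since an interval of length $P$ contains no tick with probability $e^{-\zeta P}$. Their empirical distribution converges to their law.

\section{Derivation of Observable Quantities}\label{sec:observable}
\subsection{Weight of a Sequence of Windows}
A finite set $\xi$ of packets is \emph{admissible} if any two packets of one node are at least $P$ apart, and no two packets of adjacent nodes are at a distance in $(\delta_1,\delta_1+T)$. Let $B_u(\xi)$ be the set of times at which $u$ is occupied or has a neighbour on air. Define
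\begin{equation}\label{eq:F}
F(\xi)=\prod_{(v,t)\in\xi}\tau_v\cdot\exp\Big(\sum_{u\in V}\tau_u|B_u(\xi)|\Big)
\end{equation}
if $\xi$ is admissible, and $F(\xi)=0$ otherwise.

Consider \emph{windows} $I_j=[jP+a_j,\,jP+b_j]$, $1\le j\le m$, with
\begin{equation}\label{eq:W}
0<a_j<b_j<a_j+P,\qquad b_j-a_{j+1}<\delta_1+\delta_2 .
\end{equation}
A packet $(v,t)$ with $t\in I_j$ lies in \emph{frame} $j$ and has \emph{offset} $t-jP$. An admissible set has at most one packet of each node in each frame. Put
\begin{equation}\label{eq:Z}
Z=\sum_{K_1,\dots,K_m\subseteq V}\int F\big(\{(v,t_{v,j})\}\big)\prod_{j}\prod_{v\in K_j}dt_{v,j},
\end{equation}
where $K_j$ is the set of nodes that send in frame $j$, and $t_{v,j}$ ranges over $I_j$.

\begin{proposition}\label{prop:Z}
For windows satisfying \eqref{eq:W}, $Z$ is observable.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\subsection{Extraction of Packet Trains}
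Let $\Lambda=\mathbb Z\delta_1+\mathbb Z\delta_2+\mathbb ZT$ and $h>0$. A \emph{schedule} consists of windows satisfying \eqref{eq:W} and of \emph{trains} $k=1,\dots,M$. Train $k$ runs at offset $kh$ from a first frame $i_k$ to a last frame $j_k>i_k$. We require the following for each $k$.

\smallskip\noindent\textbf{(C1)} $a_j\le kh\le b_j$ for $i_k\le j\le j_k$, and $b_{i_k}=a_{j_k}=kh$.

\smallskip\noindent\textbf{(C2)} Apart from $b_{i_k}$ and $a_{j_k}$, none of the endpoints $a_j,b_j$ is congruent to $kh$ modulo $\Lambda$.

\smallskip
Thus a train enters at the right end of a window and leaves at the left end of a later one. An \emph{assignment} is a map $\phi$ from trains to nodes such that trains sharing a frame receive different nodes. Given $\phi$, restrict \eqref{eq:Z} to the sets with $\phi(k)\in K_j$ for all $k$ and $i_k\le j\le j_k$. \emph{Pin} the corresponding variables at
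\[
t_{\phi(k),j}=jP+kh,
\]
and integrate only over the other variables, which we call \emph{free}. Let $Z^*$ be the sum of the results over all assignments.

The listener cannot see who sent a packet, and exact trains have probability zero. Nevertheless, $Z^*$ can be computed from $Z$.

\begin{proposition}\label{prop:train}
For a schedule, let $\ell_k=j_k-i_k+1$, and let $Z(\epsilon)$ be \eqref{eq:Z} with each $a_{j_k}$ replaced by $kh+\epsilon_k$. Then
\begin{equation}\label{eq:jump}
Z^*=\sum_{e\in\{\pm1\}^M}e_1\cdots e_M
\lim_{\substack{\epsilon\to0\\ \operatorname{sgn}\epsilon=e}}
\partial_{\epsilon_1}^{\ell_1}\cdots\partial_{\epsilon_M}^{\ell_M}Z(\epsilon),
\end{equation}
where all the derivatives and limits exist. In particular, $Z^*$ is observable.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\emph{Remark:} The simplest case has one node and two frames. The part of $Z(\epsilon)$ with two packets is proportional to the area of
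\[
\{(s,s'): a_1\le s\le h,\ h+\epsilon\le s'\le b_2,\ s\le s'\}.
\]
This is a rectangle if $\epsilon>0$, and a rectangle less a corner of area $\epsilon^2/2$ if $\epsilon<0$. The second derivative jumps by $1$, and the jump comes from the point $s=s'=h$.

\section{Reconstruction of the Network}\label{sec:reconstruct}
\subsection{A Family of Schedules}
Let $\kappa=\min(\delta_1,\delta_2)$. For an integer $N\ge2$, choose
\[
0<h<\min(T,\kappa)/(N+3)
\]
so that no nonzero rational multiple of $h$ lies in $\Lambda$. We describe a schedule by listing its frames, and write $\fr{p}{q}$ for a frame through which exactly the trains $p,\dots,q$ run. Unless stated otherwise, its window is as follows.
\begin{itemize}
\item $a=ph$ if this is the last frame of train $p$, and $a=(p-\frac12)h$ otherwise.
\item $b=qh$ if this is the first frame of train $q$, and $b=(q+\frac12)h$ otherwise.
\end{itemize}
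The \emph{opening} is $\fr11,\fr12,\dots,\fr1N$, and the \emph{closing} is $\fr2N,\dots,\fr NN$.

Consider first the opening followed by the closing. If $N>n$, there is no assignment, and $Z^*=0$. If $N\le n$, the trains alone form an admissible set, because their offsets differ by less than $\kappa$; hence $Z^*>0$. \emph{So $n$ is observable.} A network with one node is determined by $\zeta$. From now on we take $N=n\ge2$.

Call a frame \emph{full} if $n$ trains run through it. An assignment gives such a frame an \emph{ordering} $\pi=(u_1,\dots,u_n)$ of all the nodes, by increasing offset. Between the opening and the closing we insert any sequence of the three \emph{blocks} in Table~\ref{tbl:blocks}, each of which ends with a full frame. The blocks and the closing are written as they would follow $\fr1n$. When they follow $\fr{k+1}{k+n}$, we add $k$ to the train numbers and $kh$ to the window endpoints.

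\begin{table}[t]
\centering
\caption{The three blocks. In a starred frame, the right endpoint $b$ is a parameter. The swap is used only for $n\ge3$.}
\label{tbl:blocks}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Block} & \textbf{Frames} & \textbf{Range of $b$}\\ \hline
Rotate & $\fr2{n+1}$ & \\ \hline
Swap & $\fr2n^*,\fr3{n+1},\fr3{n+2}$ & $(nh,nh+h)$\\ \hline
Probe & $\fr2n^*,\fr2n,\fr2{n+1}$ & $(\kappa+h,\kappa+3h)$\\ \hline
\end{tabular}
\end{table}

Every train runs through at least two frames, the $a_j$ are nondecreasing, and every window is shorter than $2\kappa$. Hence \eqref{eq:W} holds, and (C1) holds by construction. By the choice of $h$, (C2) holds when each parameter $b$ avoids a countable set.

\subsection{Factorisation over Blocks}
Let $s_{v,j}=t_{v,j}-jP$, and put
\[
y_v=\tau_ve^{\tau_vP},\qquad Y=\prod_{v\in V}y_v .
\]
Let $\sigma_{v,j}$ be the length of the union of the on-air intervals of the packets that neighbours of $v$ send in frame $j$.

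\begin{proposition}\label{prop:factor}
In the schedules above, a set of pinned and free packets is admissible if and only if
\begin{itemize}
\item[(i)] $s_{v,j}\le s_{v,j+1}$ whenever both packets are present, and
\item[(ii)] $|s_{u,j}-s_{v,j'}|\le\kappa$ whenever $u\sim v$, $|j-j'|\le1$, and both packets are present.
\end{itemize}
Condition (ii) fails exactly when, in some probe entered with ordering $(u_1,\dots,u_n)$, we have $u_1\sim u_2$ and $u_1$ sends in the starred frame at an offset above $\kappa+2h$ (in the coordinates of Table~\ref{tbl:blocks}). For an admissible set,
\begin{equation}\label{eq:factor}
F=\prod_j\Big(\prod_{v\in K_j}y_v\prod_{v\notin K_j}e^{\tau_v\sigma_{v,j}}\Big).
\end{equation}
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

The constraints link only consecutive frames, and a full frame has no free packet. So, for a schedule with $r$ blocks,
\begin{equation}\label{eq:product}
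Z^*=\omega^{\top}M_1M_2\cdots M_r\,\widetilde\omega .
\end{equation}
Here vectors and matrices are indexed by orderings. The entry $M_i(\pi,\pi')$ is the total weight of the frames of the $i$th block, when it is entered with ordering $\pi$ and left with $\pi'$. The vectors $\omega$ and $\widetilde\omega$ come from the opening and the closing. None of these changes when all offsets are shifted, so $\widetilde\omega$ does not depend on the blocks used. \emph{All entries of $\omega$ and $\widetilde\omega$ are positive}, because the terms without free packets are positive. We need nothing else about them.

\subsection{The Three Block Matrices}
Let $\Rm$ and $\Sm$ be the permutation matrices of the maps
\begin{align*}
\Rm:\ &(u_1,\dots,u_n)\mapsto(u_2,\dots,u_n,u_1),\\
\Sm:\ &(u_1,\dots,u_n)\mapsto(u_3,\dots,u_n,u_2,u_1).
\end{align*}
By \eqref{eq:factor}, a frame in which all nodes send has weight $Y$.

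\subsubsection{Rotate}
Train $n+1$ can only be assigned to $u_1$. Its offset rises from $h$ to $(n+1)h$, as (i) allows. Therefore
\begin{equation}\label{eq:rot}
M_{\mathrm{rotate}}=Y\Rm .
\end{equation}

\subsubsection{Swap}
Trains $n+1$ and $n+2$ receive $u_1$ and $u_2$ in some order. The first two frames allow offsets in $[2h,b]$ and $[\frac52h,(n+1)h]$.

Suppose that train $n+1$ receives $u_1$. Then the only possible free packets are one of $u_1$ in the first frame and one of $u_2$ in the second. Neither is restricted by (i), so the weight is affine in $b$.

Suppose that train $n+1$ receives $u_2$. Then $u_1$ is the only node that can send freely in these two frames. The terms in which it is absent from at least one of them are affine in $b$. The remaining term is $Y^3$ times the area of
\[
\{(s,s'):2h\le s\le b,\ \tfrac52h\le s'\le(n+1)h,\ s\le s'\}.
\]
This area has derivative $(n+1)h-b$. Therefore
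\begin{equation}\label{eq:swap}
-\partial_b^2M_{\mathrm{swap}}=Y^3\Sm .
\end{equation}

\subsubsection{Probe}
Train $n+1$ receives $u_1$, which is the only node that can send freely in the first two frames. Differentiation in $b$ selects the terms in which $u_1$ sends at offset $b$ in the starred frame. The next window ends at offset $(n+\frac12)h<b$, so by (i) the node $u_1$ is absent from that frame. That frame then has weight $Yg(\pi)$, where
\begin{align}
g(\pi)&=\frac{1}{\tau_{u_1}}\,e^{-\tau_{u_1}(P-\sigma(\pi))},\label{eq:g}\\
\sigma(\pi)&=\Big|\bigcup_{i:\,u_i\sim u_1}[ih,ih+T)\Big|\le T+nh<P.\nonumber
\end{align}
Condition (ii) imposes nothing if $b<\kappa+2h$, and imposes $u_1\not\sim u_2$ if $b>\kappa+2h$. Let $\Dm_0$ and $\Dm_1$ be the diagonal matrices with entries
\[
\Dm_0(\pi)=g(\pi),\qquad \Dm_1(\pi)=g(\pi)\,\mathbf 1\{u_1\not\sim u_2\}.
\]
Then
\begin{equation}\label{eq:probe}
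\partial_bM_{\mathrm{probe}}=
\begin{cases}Y^3\Dm_0\Rm,&\kappa+h<b<\kappa+2h,\\
Y^3\Dm_1\Rm,&\kappa+2h<b<\kappa+3h.\end{cases}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:train}, \eqref{eq:product} is observable for a dense set of values of the parameters $b$. It is continuous in them, so it is observable for all values, and so are its derivatives. Each swap and each probe has its own parameter, so we may apply \eqref{eq:swap} and \eqref{eq:probe} block by block.

Since $\Rm^n$ is the identity, the schedules with no blocks and with $n$ rotations give $\omega^\top\widetilde\omega>0$ and $Y^n\omega^\top\widetilde\omega$. Thus $Y$ is observable. It follows that
\begin{equation}\label{eq:words}
\omega^\top W\widetilde\omega\ \text{ is observable}
\end{equation}
for every product $W$ of the matrices $\Rm$, $\Dm_0\Rm$, $\Dm_1\Rm$ and, if $n\ge3$, $\Sm$.

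Regard an ordering as a bijection $\pi:\{1,\dots,n\}\to V$. For a permutation $\rho$ of the positions, let $\Pi_\rho$ be the matrix of $\pi\mapsto\pi\circ\rho$. The map $\Sm$ is the exchange of the first two positions followed by two rotations. That exchange and the rotation generate the symmetric group $S_n$, and for $n=2$ the rotation alone does. Hence every $\Pi_\rho$ is among the products $W$. So are the diagonal matrices $\Pi_\rho\Dm_c\Pi_\rho^{-1}$, $c\in\{0,1\}$, whose entries are $\Dm_c(\pi\circ\rho)$.

Collect these entries in the vector
\[
\Phi(\pi)=\big(\Dm_c(\pi\circ\rho)\big)_{c\in\{0,1\},\ \rho\in S_n}.
\]
By \eqref{eq:words}, the sum
\[
\sum_\pi\omega(\pi)\widetilde\omega(\pi)\,Q(\Phi(\pi))
\]
is observable for every polynomial $Q$. The weights are positive, and polynomials can take arbitrary values on a finite set. Therefore the set of the vectors $\Phi(\pi)$ is observable.

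Now take two networks with the same law, and mark the second with primes. They have orderings $\pi,\pi'$ with $\Phi(\pi)=\Phi'(\pi')$. For positions $i\ne j$, choose $\rho$ with $\rho(1)=i$ and $\rho(2)=j$. Then $\Dm_1(\pi\circ\rho)=0$ exactly when $\pi(i)\sim\pi(j)$. So $\pi(i)\mapsto\pi'(i)$ is an isomorphism of graphs.

It follows that $\sigma(\pi\circ\rho)=\sigma'(\pi'\circ\rho)$ for all $\rho$. For a fixed $\sigma<P$, the right side of \eqref{eq:g} is strictly decreasing in the rate. Equality of the entries $\Dm_0$ thus gives $\tau_{\pi(i)}=\tau'_{\pi'(i)}$ for all $i$. \qed

\section{Discussion on the Limits of Identifiability}\label{sec:limits}
\subsection{Both Turnaround Times are Needed}
\begin{theorem}\label{thm:neg}
Suppose that $\delta_1=0$, or that $\delta_2=0$ and $\delta_1<T$. Then there are two non-isomorphic graphs which, for every $\tau>0$, give the same law of the trace when all rates equal $\tau$.
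\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Hence, when $\delta_1<T$, \emph{every network is identifiable if and only if $\delta_1\delta_2>0$.} We do not claim that the graphs in Theorem~\ref{thm:neg}, or in Theorem~\ref{thm:time} below, arise from points in the plane.

\subsection{Generic Rates with One Turnaround Time}
The timing used for collisions in \cite{srivastava} corresponds to $\delta_1>0$ and $\delta_2=0$. A weaker statement holds in this case, and it uses only the short gaps that follow undilated packets. Let $H(v)$ be the set of nodes hidden from $v$.

\begin{theorem}\label{thm:generic}
Let $0<\delta_1\le T$ and $\delta_2\ge0$. Suppose that the sets $H(v)$ of a network are distinct, and that distinct subsets of its nodes have distinct total rates. Then every network with the same law of the trace is isomorphic to it.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

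\subsection{A Lower Bound on the Listening Time}
\begin{theorem}\label{thm:time}
There is an absolute constant $C$ with the following property. For all timing constants, all $\zeta>0$ and all integers $k\ge1$, there are two non-isomorphic networks on $n\le Ck$ nodes, with all rates $\zeta/n$, such that for every $L$ their traces on $[0,L]$ are at total variation distance at most
\[
\zeta L\,(\zeta P)^k/k! .
\]
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\noindent\textbf{Discussion:} Suppose that a procedure identifies each network with at most $n\ge C$ nodes and total rate $\zeta$, with probability at least $2/3$. Taking $k=\lfloor n/C\rfloor$ shows that it must listen for a time
\[
L\ge\frac{k!}{3\zeta(\zeta P)^k}=\exp(\Omega(n\log n)).
\]
Our reconstruction uses rare events, in which all nodes attempt almost together. The proof of Theorem~\ref{thm:time} shows that, for some networks, any method must wait until a constant fraction of the nodes are occupied at once.

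\section{Conclusion}\label{sec:conclusion}
In the Poisson model of unslotted CSMA with two positive turnaround times, the busy/idle process at a listener that hears all nodes determines the sensing graph and every attempt rate. When the first turnaround is shorter than a packet, neither time can be dropped. These are statements about exact laws, and we have not given a practical estimator. We have also not treated the discrete backoffs, queues and acknowledgements of the full standard. It remains open whether the graphs that arise from nodes in the plane can be learned from the trace in polynomial time.

\section*{Appendix}
\subsection{Proof of Proposition~\ref{prop:Z}}
\begin{proof}
Take $L\ge\max I_m+P$, and let $\xi$ have all its times in the windows. Up to null sets, the packets created in $[0,L]$ are exactly $\xi$ if and only if $\xi$ is admissible, the clocks tick at the points of $\xi$, and no node $u$ has another tick in $[0,L]\setminus B_u(\xi)$. This follows by examining the ticks in order of time. Since $B_u(\xi)\subseteq[0,L]$, the density of $\xi$ is $e^{-\zeta L}F(\xi)$. So $e^{-\zeta L}Z$ is the probability that every packet created in $[0,L]$ lies in a window.

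By \eqref{eq:W}, the closed intervals $I_j+[\delta_1,\delta_1+T]$ are disjoint, and they end before $L+\delta_1$. An on-air interval is connected, and it lies in the $j$th of them exactly when its packet lies in $I_j$. The event above is therefore
\[
\mathcal B\cap[0,L+\delta_1]\subseteq\bigcup_j\big(I_j+[\delta_1,\delta_1+T]\big).
\]
Its probability and $\zeta$ are observable, and hence so is $Z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:train}}
\begin{proof}
Let $\Theta$ be the indicator of $[0,\infty)$. Write
\[
A_k=j_kP+kh+\epsilon_k,\qquad E_k=i_kP+kh
\]
for the moving left endpoint of frame $j_k$ and the fixed right endpoint of frame $i_k$. Then $A_k-E_k=(\ell_k-1)P+\epsilon_k$. For small $\epsilon$, \eqref{eq:W} still holds.

\emph{Step 1: Decomposition.} Fix $K_1,\dots,K_m$. For two variables $t,t'$ of one node, with $t'$ in the later frame, admissibility gives the factor $\Theta(t'-t-P)$. Call it an \emph{own link}. For each pair of variables of different nodes, split the domain according to the position of their difference relative to
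\begin{equation}\label{eq:breaks}
0,\ \pm\delta_1,\ \pm\delta_2,\ \pm T,\ \pm(T+\delta_1),\ \pm(T+\delta_2).
\end{equation}
\emph{Since $\delta_1,\delta_2>0$, all these numbers have modulus less than $P$.} On each piece, admissibility is decided, and the endpoints of the intervals that make up each $B_u$ have a fixed order. So $F$ is either zero or the exponential of an affine function there.

Thus $Z(\epsilon)$ is a finite sum of \emph{terms}. By a term we mean a constant times the integral of $e^{\lambda}$, with $\lambda$ affine in the variables and in $\epsilon$, against a product of factors of three kinds:
\begin{itemize}
\item \emph{links} $\Theta(t'-t-c)$, with $c\in\Lambda$;
\item \emph{bounds} $\Theta(\pm(t-w))$, where the \emph{threshold} $w$ is a window endpoint plus an element of $\Lambda$;
\item \emph{switches} $\Theta(w-w')$, where $w,w'$ are thresholds that are different as functions of $\epsilon$.
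\end{itemize}
Initially there are no switches, and the only bounds are the two that confine each variable to its window. Every link other than an own link has $|c|<P$.

Whenever two bounds on one variable have identical thresholds, we delete one if their directions agree. If the directions are opposite, the term is zero and we discard it.

\emph{Step 2: Differentiation.} Only finitely many elements of $\Lambda$ occur below. Take $\epsilon$ small, with no zero coordinate. By (C2), a moving threshold then has a different value from every threshold that is not identical to it. In particular, switches are locally constant.

The derivative of a term in $\epsilon_k$ is the sum of the following terms. One is the original term multiplied by the constant $\partial_{\epsilon_k}\lambda$. In addition, each bound $\Theta(\pm(t-A_k-c))$ contributes $\mp1$ times the term obtained by deleting this bound and substituting $t=A_k+c$. We say that $t$ is pinned. Its links become bounds on other variables, and its other bounds become switches.

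To justify the rule, treat the occurrences of $\epsilon_k$ as separate parameters. The integral over the slice $t=w$ is jointly continuous in $w$ and in these parameters near $w=A_k+c$. This follows from dominated convergence, because the other bounds on $t$ have different thresholds and the remaining variables stay in their windows. Fubini's theorem and the chain rule now give the rule.

Hence the derivative in \eqref{eq:jump} exists and is a finite sum of terms. Each is a product of switches and of an integral that is continuous at $\epsilon=0$, so the limits exist. By (C2), a switch is constant near $0$ unless it is $\Theta(\pm\epsilon_k)$ for some $k$. The alternating sum in \eqref{eq:jump} therefore removes every term that does not contain such a switch for each $k$.

\emph{Step 3: The surviving terms.} No variable is ever pinned at a fixed endpoint. So $E_k$ occurs in bounds only as the original threshold of the variables of frame $i_k$. By (C2), a switch $\Theta(\pm\epsilon_k)$ can thus arise only by pinning a variable of frame $i_k$ at $A_k-(\ell_k-1)P$.

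Initially, $A_k$ occurs only in the bounds of frame $j_k$, with $c=0$. Pinning a variable at $A_k+c$ creates thresholds $A_k+c'$ with $c'\ge c-P$. Equality holds only through an own link to a variable of the same node in an earlier frame. So the $r$th differentiation in $\epsilon_k$ can pin a variable no lower than $A_k-(r-1)P$.

There are exactly $\ell_k$ such differentiations. In a surviving term they must therefore pin $\ell_k$ variables of a single node $\phi(k)$, at
\[
A_k,\ A_k-P,\ \dots,\ A_k-(\ell_k-1)P,
\]
in this order. The frames of these variables decrease strictly from $j_k$ to $i_k$, so they are all the frames of train $k$. No variable is pinned twice, so $\phi$ is an assignment.

Conversely, let $\phi$ be an assignment compatible with the sets $K_j$. In each piece it is produced by exactly one sequence of choices, unless the resulting term is zero. Indeed, at each stage the variable to be pinned has exactly one bound with the required threshold.

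\emph{Step 4: Their value.} For train $k$, the first differentiation acts on a lower bound and gives the sign $-1$. The others act on upper bounds and give $+1$. The resulting switch is $\Theta(-\epsilon_k)$, which contributes $-1$ to the alternating sum. The total sign is $+1$.

The factors removed in this way are the own links between consecutive packets of a train and the two window bounds at its ends. They all hold with equality at the pinned values. Every other link or window bound that involves only pinned variables has a nonzero argument at $\epsilon=0$. For two packets of one train this is because they are at least $2P$ apart, and otherwise it follows from (C2). Summing over the pieces therefore restores $F$, for almost all values of the free variables. Summing over the $K_j$ and $\phi$ gives $Z^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:factor}}
\begin{proof}
The $a_j$ are nondecreasing and the windows are shorter than $P$. So packets whose frames differ by two or more are more than $P$ apart. They do not constrain each other, and their intervals are disjoint. For packets of one node, admissibility is therefore (i).

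Suppose that (i) and (ii) hold. Packets of adjacent nodes are at most $\kappa\le\delta_1$ apart within a frame, and at least $P-\kappa\ge T+\delta_1$ apart in consecutive frames. So the set is admissible.

If $v\in K_j$, then by (ii) the on-air intervals of its neighbours in frame $j$ lie inside its own occupation interval. Frame $j$ thus contributes to $B_v$ a set of length $P$ if $v\in K_j$, and of length $\sigma_{v,j}$ otherwise. The contributions of consecutive frames are disjoint. For two occupation intervals this is (i), and for two on-air intervals it follows from \eqref{eq:W}. For one of each kind it holds because the packets are at least $P-\kappa=T+\max(\delta_1,\delta_2)$ apart. Now \eqref{eq:F} gives \eqref{eq:factor}.

It remains to see when (ii) fails. Apart from free packets in the starred frames of probes, the offsets in two consecutive frames lie in an interval of length $(n+2)h<\kappa$. In the starred frame of a probe, only $u_1$ can send freely, at an offset $s\in[\frac32h,\kappa+3h)$. Each $u_i$ with $i\ge2$ has offset $ih$ in this frame and in both adjacent frames. So (ii) fails exactly when $u_1\sim u_2$ and $x=s-2h$ lies in $(\kappa,\kappa+h)$.

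In that case the set is not admissible. The packet of $u_1$ is at distance $x$ from the packet of $u_2$ in the same frame, and at distance $P-x$ from the one in the next frame. Since $h<T$, the first distance lies in $(\delta_1,\delta_1+T)$ if $\kappa=\delta_1$, and the second does if $\kappa=\delta_2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:neg} and \ref{thm:time}}
We use the following known fact. \emph{There is a constant $C$ such that, for every $k\ge1$, there are non-isomorphic $6$-regular graphs $H,H'$ on the same number $n\le Ck$ of vertices, and a nonempty family $\mathcal W$ of pairs $(\bar v,\bar v')$ of $k$-tuples of their vertices, with these properties:}
\begin{itemize}
\item[(a)] \emph{for each pair in $\mathcal W$, the correspondence $v_i\leftrightarrow v_i'$ preserves equality and adjacency in both directions;}
\item[(b)] \emph{for each pair in $\mathcal W$ and each index $i$, there is a bijection $f:V(H)\to V(H')$ such that, for every $v$, replacing $(v_i,v'_i)$ by $(v,f(v))$ gives a pair in $\mathcal W$.}
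\end{itemize}
These are the graphs of \cite{cfi}, in the uncoloured form of \cite[Lemmas~3.2 and 4.4]{neuen}, over a connected cubic graph of treewidth at least $k$. Cubic expanders give such base graphs with $O(k)$ vertices \cite{grohe}. The family $\mathcal W$ consists of Duplicator's winning positions in the bijective $k$-pebble game. We call each pair $(v_i,v_i')$ a \emph{pebble}. By (a), the bijection in (b) respects the pebbles that are not moved.

Let the two sensing graphs be the complements of $H$ and $H'$, and let all rates be equal. Each node is then hidden from exactly six others. Generate the ticks of both networks from one Poisson process of rate $\zeta$. At a tick, take a pebble that is not in use and its bijection $f$. Give the tick to a uniformly random node $v$ in the first network and to $f(v)$ in the second, and move the pebble there. Each network has the correct law. If a pebble is kept on each pair of occupied nodes, then by (a) the tick succeeds in both networks or in neither. So the traces agree for as long as a pebble is available.

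\begin{proof}[Proof of Theorem~\ref{thm:time}]
The coupling can fail only if a tick finds $k$ nodes occupied. This requires $k+1$ ticks within a time $P$. The expected number of such groups of ticks in $[0,L]$ is at most $\zeta L(\zeta P)^k/k!$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{Case $\delta_1=0$.} Nodes that are on air together are pairwise hidden, so there are at most seven of them. A node occupied at time $t$ is on air at one of the times $t-iT$, $0\le i<\lceil P/T\rceil$. So the coupling never fails if $k=7\lceil P/T\rceil+1$.

\emph{Case $\delta_2=0$ and $0<\delta_1<T$.} An occupied node is now either on air or \emph{waiting} to go on air. Any number of nodes can be occupied, but we show that only boundedly many need pebbles. Call a packet \emph{early} if it is created while no node is on air, and \emph{late} otherwise.

At any time $t$, at most $36$ nodes are occupied by late packets. Indeed, these packets were created in $(t-2T,t]$. Every on-air interval that meets this range contains one of $t-2T$, $t-T$, $t$. The intervals containing a given point are covered by the earliest and the latest of them. So the busy times in the range are covered by at most six packets. The node of each late packet is hidden from the node of one of those six.

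Let $x_1,\dots,x_r$ be the early packets of one idle period, in order of creation. They all wait until the period ends. At that moment a packet $x_0$ goes on air, and all the $x_i$ go on air within a time $\delta_1<T$, while $x_0$ is still on air. They therefore finish in the busy period that $x_0$ begins. In particular, only late packets carry over into the next idle period, and $x_0$ is either late or equal to $x_1$.

Call $x_i$ \emph{inner} if $7\le i\le r-6$. While an inner packet $x_i$ is on air, so are all of $x_1,\dots,x_i$ or all of $x_i,\dots,x_r$. At least seven nodes are then on air, and every tick fails. At any other time in the busy period, the inner packets are either all finished or all waiting. In the latter case $x_0$ is on air, so only the six nodes hidden from its sender can succeed. \emph{Thus the senders of the inner packets affect the future only through the set of those six nodes that are among them.}

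We modify the coupling accordingly. In an idle period with $w$ waiting nodes, a tick succeeds with probability $1-w/n$. Given the success times, the senders of $x_1,\dots,x_r$ are a uniform sample without replacement from the nodes not occupied by late packets. We use the same success times in both networks, and do the following when the period ends.
\begin{enumerate}
\item Draw the senders of the at most $12$ non-inner early packets one at a time, using (b), and pebble them. The bijection maps eligible nodes to eligible nodes, because the ineligible ones carry pebbles.
\item Pebble the six nodes hidden from the sender of $x_0$. By (a), they correspond to the six such nodes in the other network.
\item Draw the subset of these six that send inner packets. The inner senders form a uniform subset, of a given size, of the remaining eligible nodes. So this subset has the same law in both networks, and we choose corresponding subsets.
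\end{enumerate}
Ticks in the busy period are coupled as before, and each has the same outcome in both networks. At most $36+12+6$ pebbles are in use at a time, so $k=55$ suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}
\begin{proof}
Let $d_v=\sum_{u\in H(v)}\tau_u$ and $\psi(x)=xe^{\delta_1x}$. Measure time from the creation of the first packet, which belongs to $v$ with probability $\tau_v/\zeta$. For $0<z<\delta_1$, the channel is idle throughout $[T+\delta_1,T+\delta_1+z]$ exactly when no packet is created in $(0,T+z]$. Node $v$ is occupied during this interval. Every other node can succeed before time $\delta_1$, and only those in $H(v)$ can succeed afterwards. The event thus has probability
\[
\frac{e^{-\delta_1\zeta}}{\zeta}\sum_v\psi(\tau_v)\,e^{-(T-\delta_1+z)d_v}.
\]
Exponentials in $z$ with distinct exponents are linearly independent. So $\sum_{v:\,d_v=d}\psi(\tau_v)$ is observable for every $d$.

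By hypothesis, the $d_v$ are distinct. The nodes of another network with the same law therefore split into nonempty classes $V_v$, $v\in V$, with $d'_w=d_v$ for $w\in V_v$ and
\[
\sum_{w\in V_v}\psi(\tau'_w)=\psi(\tau_v).
\]
The function $\psi$ is increasing and strictly superadditive. Hence $\sum_{w\in V_v}\tau'_w\ge\tau_v$, with equality only if $V_v$ has one element. The total rates of the two networks agree, so every class has one element.

We may thus identify the node sets so that $\tau'_v=\tau_v$ and $d'_v=d_v$. The sets hidden from $v$ in the two networks then have the same total rate, and so they are equal.
\end{proof}

\end{document}
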